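# A Short Proof of Exact Recovery for Regularized Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Paschalidis proved that a *Mixed Integer Programming (MIP)* formulation of regularized *Mixed Linear Regression (MLR)* returns the true coefficient vectors once it is given enough noiseless samples, and also the true clusters when there are no ties. We prove their theorem in full from one observation: a wrong vector fits at most a fixed number $L$ of the samples in a cluster, so $K$ wrong vectors fit at most $KL$. An example shows that this count cannot be improved. We also derive both of their convergence rates for a single noisy cluster from one moment estimate. None of the lemmata in their paper is used.

## I. Introduction

*Mixed Linear Regression (MLR)*, or clusterwise linear regression, asks for $K$ coefficient vectors given samples that each follow one of them, without being told which. In control, the same question arises in the identification of switched linear systems. Wang and Paschalidis [1] estimate the vectors by a *Mixed Integer Program (MIP)* with norm constraints. Their main theorem [1, Thm. 1] states that, without noise, the estimates are almost surely exact for all large sample sizes.

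Several authors have studied when noiseless data determine the model. Hennig [2] relates identifiability to the number of hyperplanes needed to cover the covariates. Vidal [3] removes the labels by multiplying the $K$ residuals of a sample. Bako [4], [5] introduces the least number $\nu$ such that any $\nu$ regressors span the space, and shows that $K\nu$ samples per cluster suffice [5, Lemma 4]. Mu, Chen, Cheng and Bai [6] roughly halve the total, in the absence of ties, by treating the clusters in turn.

The shortest earlier proofs we know are those of [1] and [5, Lemma 4]. Both intersect the true partition with the estimated one and select a large intersection for each true cluster. The proof in [1] then applies an eigenvalue inequality to a sum of squares and checks that the selection is injective. It omits the argument for cluster recovery.

For one cluster with martingale difference noise, [1, Thms. 2 and 3] give two rates. They rest on two almost sure estimates of Lai and Wei [7], and the second rate is stated without proof.

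In this paper, we bound the number of samples that an *arbitrary* wrong vector can fit, before looking at any solution of the MIP. Recovery of the coefficients then needs no comparison of partitions, no selection and no eigenvalue inequality, and recovery of the clusters follows at once. The underlying pigeonhole principle is the one in [1] and [5], used in contrapositive form, and our $L+1$ plays the role of Bako's $\nu$. Thus the gain for the main theorem is a proof with fewer steps, not a new mechanism.

In the noisy case, we replace both Lai–Wei estimates by a single calculation. It combines standard dyadic blocking with a moment bound of the kind used by Wei [9], and gives a smaller logarithmic exponent than [1, Thm. 3]. Improvements of that exponent for weighted martingale sums go back to Wei [8].

Sec. II sets up the problem. Sec. III contains the proofs and the example, and Sec. IV concludes.

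**Notation:** Bold lowercase letters are column vectors, a prime is a transpose, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|_q$ for the $\ell_q$ norm, which counts nonzero entries when $q=0$, and $\|\cdot\|$ for $\|\cdot\|_2$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}(\cdot)$ and $\lambda_{\max}(\cdot)$.

## II. Problem Formulation

Each sample $(\mathbf x_i,y_i)\in\mathbb R^{d+1}$, $i\ge1$, satisfies

$$
y_i=\mathbf x_i'\boldsymbol\beta_k+\epsilon_i\quad\text{for some }k\in[K],
$$

where $\boldsymbol\beta_1,\dots,\boldsymbol\beta_K$ are the true vectors. For $p>0$, $q\ge0$ and given bounds $d_{k,q}$, the MIP of [1] is

$$
\begin{aligned}
\min_{\mathbf b_k,\,t_i,\,c_{ki}}\quad&\frac1n\sum_{i\in[n]}t_i^p\\
\text{s.t.}\quad&t_i\ge|y_i-\mathbf x_i'\mathbf b_k|-M(1-c_{ki}),\qquad t_i\ge0,\\
&c_{ki}\in\{0,1\},\qquad\sum_{h\in[K]}c_{hi}=1,\\
&\|\mathbf b_k\|_q\le d_{k,q},\qquad i\in[n],\ k\in[K].
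\end{aligned}
\tag{1}
$$

Sample $i$ is *assigned* to $\mathbf b_k$ when $c_{ki}=1$. As in [1], $M$ is understood to be large enough that $c_{ki}=0$ places no restriction on $t_i$. We need this only at the true vectors, that is, $M\ge|y_i-\mathbf x_i'\boldsymbol\beta_k|$ for $i\in[n]$ and $k\in[K]$.

Let $(\boldsymbol\beta^n_k,t^n_i,c^n_{ki})$ be any optimal solution, and call the vectors $\boldsymbol\beta_k^n$ the *estimates*. The true and estimated clusters are

$$
\Omega^n_k=\{i\in[n]:y_i=\mathbf x_i'\boldsymbol\beta_k+\epsilon_i\},\qquad
\hat\Omega^n_k=\{i\in[n]:c^n_{ki}=1\}.
$$

We number the assumptions as in [1].

- **(A1)** The vectors $\boldsymbol\beta_k$ are distinct, and $|\Omega_k^n|=\Theta(n)$ for every $k$.
- **(A2)** The $\epsilon_i$ are martingale differences for a filtration $\{\mathcal F_i\}$, and $\sup_i\mathsf E[|\epsilon_i|^\alpha\mid\mathcal F_{i-1}]<\infty$ a.s. with $\alpha=2$.
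- **(A3)** The same holds with some $\alpha>2$.
- **(A4)** $\|\boldsymbol\beta_k\|_q\le d_{k,q}$ for every $k$.

The noiseless case uses no outside result. The noisy case uses Burkholder's inequality [10]: for every $\alpha\ge2$ there is a constant $c_\alpha$ such that every martingale difference sequence $\{\xi_i\}$ satisfies

$$
\mathsf E\sup_n\Big|\sum_{i\le n}\xi_i\Big|^\alpha\le c_\alpha\,\mathsf E\Big(\sum_i\xi_i^2\Big)^{\alpha/2}.
\tag{2}
$$

For $\alpha=2$ this is Doob's maximal inequality.

## III. Main Results

### A. Noiseless case

Let $\epsilon_i=0$ for all $i$. We say that a vector $\mathbf b$ *fits* sample $i$ if $y_i=\mathbf x_i'\mathbf b$.

**Theorem 1** ([1, Thm. 1]). *Assume (A1), (A4) and*

$$
\liminf_{|\mathcal S|\to\infty}\ \lambda_{\min}\Big(\sum_{i\in\mathcal S\subset\Omega_k^n}\mathbf x_i\mathbf x_i'\Big)>0\quad\text{a.s., for every }k\in[K].
\tag{3}
$$

*Then, almost surely, there is an $N$ such that for every $n>N$ and every optimal solution of (1), some permutation $\pi$ of $[K]$ satisfies*

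$$
\boldsymbol\beta^n_k=\boldsymbol\beta_{\pi(k)},\qquad k\in[K].
\tag{4}
$$

*If, in addition, the optimal solution is unique, or there are no ties, meaning that $\mathbf x_i'(\boldsymbol\beta_k-\boldsymbol\beta_h)\ne0$ for all $i\in[n]$ and $k\ne h$, then*

$$
\hat\Omega^n_k=\Omega^n_{\pi(k)},\qquad k\in[K].
\tag{5}
$$

*Proof.* Fix a sample path on which the assumptions hold. If $\mathbf b\ne\boldsymbol\beta_k$ fits all samples in $\mathcal S\subset\Omega_k^n$, then $\mathbf b-\boldsymbol\beta_k$ is a nonzero null vector of $\sum_{i\in\mathcal S}\mathbf x_i\mathbf x_i'$. So (3) gives an integer $L$, independent of $n$, $k$ and $\mathbf b$, such that

$$
\text{a vector other than }\boldsymbol\beta_k\text{ fits at most }L\text{ samples of }\Omega_k^n.
\tag{6}
$$

By (A4), we obtain a feasible solution of cost zero by taking the true vectors and assigning each sample to any one that fits it. Hence, in every optimal solution, each sample is fitted by the estimate to which it is assigned. By (A1), for $n$ beyond some $N$ every cluster has more than $KL$ samples, so by (6) the $K$ estimates cannot all differ from $\boldsymbol\beta_k$. The $K$ estimates therefore include the $K$ distinct true vectors, which is (4).

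A sample fitted by two true vectors would be a tie, and would also give two solutions of cost zero. Under either additional hypothesis, then, the only true vector that fits a sample is that of its own cluster. By (4) the sample is assigned to this vector, which is (5). ∎

**Remark 1.**

(i) As in [1], $\pi$ depends on $n$ and on the chosen solution. This is unavoidable, because relabeling preserves optimality when the bounds $d_{k,q}$ coincide.

(ii) The proof needs only more than $KL$ samples per cluster, rather than linear growth. The norm constraints may be replaced by any constraints that the true vectors satisfy.

(iii) As in the proof in [1], the lower limit in (3) ranges over all subsets $\mathcal S$ and all $n$. The conclusion survives under a weaker condition that supplies no $L$: every infinite set of samples from one cluster has regressors spanning $\mathbb R^d$. To see this, consider the residual products of [3],

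$$
f_i(\mathbf b_1,\dots,\mathbf b_K)=\prod_{h\in[K]}(y_i-\mathbf x_i'\mathbf b_h).
$$

These polynomials have degree at most $K$, so their linear span is finite-dimensional and is generated by some $f_1,\dots,f_N$. For $n>N$ the estimates form a common zero of $f_1,\dots,f_N$, hence of every $f_i$. For each $k$, some estimate then fits infinitely many samples of cluster $k$, and so equals $\boldsymbol\beta_k$. The rest of the proof is unchanged.

### B. Noisy case with a single cluster

For $K=1$ and $p=2$, problem (1) becomes

$$
\min_{\|\mathbf b\|_q\le d_{1,q}}\ \frac1n\sum_{i\in[n]}(y_i-\mathbf x_i'\mathbf b)^2.
\tag{7}
$$

Let $\boldsymbol\beta$ be the true vector and $\boldsymbol\beta^n$ any minimizer. Write $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ for the extreme eigenvalues of $\sum_{i\in[n]}\mathbf x_i\mathbf x_i'$.

**Theorem 2.** *Assume (A4), and (A2) or (A3) with the corresponding exponent $\alpha\ge2$. Suppose that each $\mathbf x_i$ is $\mathcal F_{i-1}$-measurable and that $\lambda_{\min}(n)\to\infty$ a.s. Then, for every $\delta>0$,*

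$$
\|\boldsymbol\beta^n-\boldsymbol\beta\|
=o\!\left(\frac{\lambda_{\max}^{1/2}(n)\,[\log\lambda_{\max}(n)]^{1/\alpha+\delta}}{\lambda_{\min}(n)}\right)\quad\text{a.s.}
$$

The case $\alpha=2$ is [1, Thm. 2]. For $\alpha>2$, the choice $\delta=1/2-1/\alpha$ gives [1, Thm. 3].

*Proof.* Put $\mathbf v=\boldsymbol\beta^n-\boldsymbol\beta$, $\mathbf s_n=\sum_{i\le n}\epsilon_i\mathbf x_i$ and $T_n=\sum_{i\le n}\|\mathbf x_i\|^2$. Comparing the costs of $\boldsymbol\beta^n$ and $\boldsymbol\beta$ in (7), as in [1], gives

$$
\lambda_{\min}(n)\|\mathbf v\|^2\le\sum_{i\le n}(\mathbf x_i'\mathbf v)^2\le2\,\mathbf s_n'\mathbf v.
$$

Thus $\|\mathbf v\|\le2\|\mathbf s_n\|/\lambda_{\min}(n)$ for large $n$. Since $\lambda_{\max}(n)\le T_n\le d\,\lambda_{\max}(n)$, it suffices to show that each coordinate $j$ satisfies

$$
s_{nj}=o\big(T_n^{1/2}[\log T_n]^{1/\alpha+\delta}\big)\quad\text{a.s.}
\tag{8}
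$$

Let $\mu_i=\mathsf E[|\epsilon_i|^\alpha\mid\mathcal F_{i-1}]$ and fix a positive integer $C$. For $m\ge1$, define

$$
w_{mi}=2^{-m/2}x_{ij}\,\mathbf 1\{T_i\le2^m,\ \mu_i\le C\},\qquad
Z_m=\sup_n\Big|\sum_{i\le n}w_{mi}\epsilon_i\Big|.
$$

Each $w_{mi}$ is $\mathcal F_{i-1}$-measurable, and $\sum_iw_{mi}^2\le1$. Apply (2), then Jensen's inequality with weights $w_{mi}^2$ and the remaining mass at zero, and finally condition the $i$th term on $\mathcal F_{i-1}$:

$$
\mathsf EZ_m^\alpha
\le c_\alpha\mathsf E\Big(\sum_iw_{mi}^2\epsilon_i^2\Big)^{\alpha/2}
\le c_\alpha\mathsf E\sum_iw_{mi}^2|\epsilon_i|^\alpha
\le c_\alpha C.
$$

Hence $\sum_mZ_m^\alpha/m^{1+\alpha\delta}$ has finite mean, and so $Z_m=o(m^{1/\alpha+\delta})$ a.s.

Now take $m=\lceil\log_2T_n\rceil$, which tends to infinity with $n$. On the event $\{\sup_i\mu_i\le C\}$ we have $|s_{nj}|\le2^{m/2}Z_m\le(2T_n)^{1/2}Z_m$, so (8) holds a.s. on that event. The union of these events over $C$ has probability one. ∎

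### C. A counterexample with $KL$ samples per cluster

The common threshold $KL+1$ in the proof of Theorem 1 cannot be lowered. An example for two clusters appears in [6, Example 1]. The following one works for all $K\ge2$ and $L\ge1$.

Let $d=2$, $M=2K^2$, $\boldsymbol\beta_k=(k,k^2)$ and $\tilde{\boldsymbol\beta}_k=(-k,k^2)$. For each $(k,h)\in[K]^2$, take $L$ copies of the sample

$$
\mathbf x=(h-k,\,1),\qquad y=kh.
$$

For every real $u$,

$$
\mathbf x'(u,u^2)-y=(u-k)(u+h).
$$

So this sample lies in cluster $k$ only, and it is also fitted by $\tilde{\boldsymbol\beta}_h$. Every cluster has exactly $KL$ samples. Any $L+1$ of them include two independent regressors, so (6) holds.

The vectors $\tilde{\boldsymbol\beta}_k$ have the same $\ell_q$ norms as the $\boldsymbol\beta_k$, and the residuals of both families are at most $M$ in absolute value. Under (A4), the $\tilde{\boldsymbol\beta}_k$ therefore give a solution of (1) with cost zero that contains no true vector.

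Repeating the $K^2$ distinct samples periodically gives an infinite sequence that satisfies (A1), has $d$ independent regressors in every cluster, and admits this wrong optimum for every $n$. Thus (3) cannot be replaced by the requirement of $d$ independent regressors per cluster, although a comment following [1, Thm. 1] describes the two as equivalent.

## IV. Conclusions

Exact recovery by the regularized MIP follows from two facts: an optimal solution fits every noiseless sample, and a wrong vector fits boundedly many samples of a cluster. The resulting count covers every loss exponent and every constraint satisfied by the true vectors, and it gives the best possible common threshold on the cluster sizes. For a single noisy cluster, one moment bound yields both rates of [1].
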